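# From Persistent Feasibility to Stability in Model Predictive Control for Switched Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks when a discrete-time switched linear system that can be kept within its constraints can also be steered to the origin. The switching is exogenous and measured, with dwell times under which the unconstrained system is stabilizable. The constraint sets are closed and convex, contain the origin in their interiors, and may be unbounded. The answer is a dichotomy. For two-sided constraints, whose recession cones are subspaces, every state that can be kept feasible with subexponential growth lies in the closure of the domain of attraction of a variable-horizon model predictive control (MPC) scheme. This domain contains the interior of the maximal feasible set, for every mode and clock value, if and only if the switched zero dynamics can be kept subexponential. For every other constraint set, linear growth is still harmless, but growth $k^{1+\varepsilon}$ prevents stabilization in a suitable two-mode system, for each $\varepsilon>0$. Finally, for two-sided constraints that bound the input, a horizon of order $(1+\|x\|)^{2^{n-1}}$ suffices on each fixed fraction of the domain of attraction in dimension $n$. This exponent is optimal.

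## 1 Introduction

In a switched system, a discrete signal selects which of several models governs the state. When the environment generates this signal, the controller must cope with all its admissible continuations. Dwell-time conditions limit these continuations by bounding the time between switches from below.

Physical constraints add a second requirement, which is usually met by model predictive control (MPC). Zhang et al. (2016) obtained feasibility and stability from dwell times computed through reachable sets, while Ong et al. (2016) used a min-max formulation. Recently, Zhao et al. (2026) combined a variable horizon with a switching feasible set in order to use the dwell times of the unconstrained closed loop. These results give sufficient conditions. So do the matrix inequality methods for saturated switched systems (Dehghan, 2014; Wu and Yuan, 2026).

In contrast, Danielson et al. (2019) gave necessary and sufficient conditions for constraint satisfaction. As Zhao et al. (2026) point out, those conditions do not provide convergence. Exact conditions for convergence are available under arbitrary switching without constraints (Hu et al., 2017; Alves Lima et al., 2025, 2026). This leaves a basic question: how much of the feasible set must be given up to obtain stability?

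For compact constraints, the question belongs to the theory of invariant and contractive sets (Gutman and Cwikel, 1986; Blanchini, 1994). The difficulty arises when some states are free or bounded on one side only, because feasible trajectories can then diverge. Without switching, the answer for bounded inputs depends on the open-loop eigenvalues (Sontag, 1984; Yang et al., 1997). For bounded outputs it depends on the invariant zeros (Saberi et al., 2002; Stoorvogel et al., 2004). These are the closest earlier results. Their spectral decompositions are unavailable under switching, and the zeros of the individual modes do not decide the question.

This paper treats closed convex constraints with the origin in their interiors. It assumes that the mode is measured and that the unconstrained system is stabilizable under the given dwell times. The main results are as follows.

i) For two-sided constraints, the maximal domain of attraction is determined up to its boundary. It consists of the states that can be kept feasible with growth at most $\gamma_0^k$, for a system-dependent $\gamma_0>1$ (Theorem 2). This yields a necessary and sufficient condition for the domain to contain the interior of the feasible set at every mode and clock value (Theorem 3).

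ii) Two-sidedness is exactly the property needed. For any constraint set, feasibility with linear growth implies stabilizability up to the boundary (Theorem 1). For every set that is not two-sided, even a single half-space, this implication fails for growth $k^{1+\varepsilon}$ in some two-mode system (Theorem 4).

iii) For two-sided constraints that bound the input, the required horizon is polynomial in $\|x\|$ on each fixed fraction of the domain. Its worst-case degree is exactly $2^{n-1}$, however long the dwell times are (Theorem 2, Propositions 2 and 3).

*Notation:* $\|\cdot\|$ is the Euclidean norm and $s_+=\max\{s,0\}$. Interior and closure are written $\operatorname{int}$ and $\operatorname{cl}$. Relations between families of sets hold member by member. The letter $c$ denotes a positive constant that may change from line to line.

Section 2 formulates the problem. Section 3 treats persistent feasibility and the geometry of the feasible sets, and Section 4 proves the stability results. Section 5 deals with one-sided constraints. Examples follow in Section 6, and Section 7 concludes.

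## 2 Problem Formulation

The plant and its constraints are

$$
x_{k+1}=A_{\sigma(k)}x_k+B_{\sigma(k)}u_k,\qquad y_k=C_{\sigma(k)}x_k+D_{\sigma(k)}u_k\in\mathbb Y_{\sigma(k)}, \tag{1}
$$

where $x_k\in\mathbb R^n$ and $\sigma(k)\in\{1,\dots,M\}$. Each $\mathbb Y_m$ is closed and convex with $0\in\operatorname{int}\mathbb Y_m$. Once activated, mode $m$ lasts at least $\tau_m\ge1$ steps. The controller knows the present and past modes, but not the future ones.

**Definition 1.** A constraint set is *two-sided* if its recession cone is a subspace, and *one-sided* otherwise.

Upper and lower bounds on any selection of states and inputs are two-sided. They need not be symmetric.

A *node* is a pair $q=(m,t)$, where $m$ is the active mode and the clock $t$ counts the steps since its activation, capped at $\tau_m-1$. If $t<\tau_m-1$, the only successor is $(m,t+1)$. The successors of $(m,\tau_m-1)$ are itself and all $(m',0)$ with $m'\ne m$. Write $q\to q'$ for succession, and let a node inherit the data of its mode. A *path* $\pi=(q_0,\dots,q_k)$ of successive nodes has length $|\pi|=k$. For a family $\mathcal K=(\mathcal K_q)$, put $\mathcal K_\pi=\mathcal K_{q_k}$.

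**Definition 2.** A *plan* from $(q_0,x)$ assigns a pair $(x_\pi,u_\pi)$ to every path from $q_0$, with initial state $x$ and

$$
x_{\pi q'}=A_qx_\pi+B_qu_\pi
$$

whenever $\pi$ ends at $q$ and $q\to q'$. Its outputs are $y_\pi=C_qx_\pi+D_qu_\pi$. The plan is

- *admissible* if all $y_\pi\in\mathbb Y_\pi$;
- *output-nulling* if all $y_\pi=0$;
- *convergent* if the state tends to zero along every infinite path;
- *of growth $\varphi$* if $\sup_\pi\|x_\pi\|/\varphi(|\pi|)<\infty$, where $\varphi\ge1$.

Plans describe all causal controllers, and the plans from a node form a vector space. The *maximal feasible set* $\mathcal S_q$ consists of the states with an admissible plan. The *maximal domain of attraction* $\mathcal D_q$ consists of those with an admissible convergent plan.

**Assumption 1.** With the constraints ignored, every $(q,x)$ has a convergent plan.

By scaling, this assumption is necessary for all $\mathcal D_q$ to contain a neighborhood of the origin. It holds under the dwell-time condition of Zhao et al. (2026).

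**Definition 3.** The growth $\varphi$ is *removable* if, whenever $(q,x)$ has an admissible plan of growth $\varphi$, one has $\theta x\in\mathcal D_q$ for all $\theta\in[0,1)$.

The factor $\theta$ cannot be dropped. For $x_{k+1}=2x_k+u_k$ with $|u_k|\le1$, the state $x=1$ can be held constant but cannot be reduced.

Lemma 1 below supplies terminal sets $\mathcal T_q$ and local laws $\kappa_q$. At node $q$, the controller applies $\kappa_q(x)$ if $x\in\mathcal T_q$. Otherwise it applies the first input of a solution to

$$
\begin{aligned}
\min\ &N\quad\text{over integers }N\ge1\text{ and plans from }(q,x),\\
\text{s.t. }&y_\pi\in\mathbb Y_\pi\quad(|\pi|<N),\qquad x_\pi\in\mathcal T_\pi\quad(|\pi|=N).
\end{aligned} \tag{2}
$$

This is variable-horizon feedback MPC in the sense of Scokaert and Mayne (1998). The objectives are 1) to find which growth is removable; 2) to compare $\mathcal D_q$ with $\mathcal S_q$; and 3) to bound the horizon in (2).

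## 3 Persistent Feasibility

Assumption 1 is in force throughout this section. Define the predecessor of a family $\mathcal K$ by

$$
\mathcal P(\mathcal K)_q=\{x:\exists u,\ C_qx+D_qu\in\mathbb Y_q,\ A_qx+B_qu\in\mathcal K_{q'}\text{ for all }q\to q'\}.
$$

Let $\mathcal O(\mathcal K)$ be the same family with $\mathbb Y_q$ replaced by $\{0\}$.

### 3.1 Terminal Set and Persistent Feasibility

The first two results follow standard arguments; compare Hu et al. (2017) and Alves Lima et al. (2026).

**Lemma 1.** *There are norms $g_q$, laws $\kappa_q$ and $\lambda\in(0,1)$ such that, for all $x$ and $q\to q'$,*

$$
g_{q'}(A_qx+B_q\kappa_q(x))\le\lambda g_q(x),\qquad C_qx+D_q\kappa_q(x)\in g_q(x)\mathbb Y_q. \tag{3}
$$

**Proof.** Combine convergent plans from a basis to obtain $x_\pi=\Phi_\pi x$, with $\Phi_\pi\to0$ along every infinite path. By König's lemma, there is $T$ such that every path reaches $\|\Phi_\pi\|\le1/2$ within $T$ steps. Restarting at those instants gives plans with $\|x_\pi\|\le c\mu^{|\pi|}\|x\|$, where $\mu=2^{-1/T}$. Hence

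$$
g_q(x)=\inf_{\text{plans from }(q,x)}\ \sup_\pi\mu^{-|\pi|}\|x_\pi\|
$$

is a norm. For $\lambda\in(\mu,1)$, the first input of a nearly optimal plan gives the inequality in (3). Removing its component in $\ker B_q$ gives $\|\kappa_q(x)\|\le c\|x\|$. Since $\mathbb Y_q$ contains a ball about zero, multiplying all the norms by a large common factor gives the inclusion. $\square$

Set $\mathcal T_q=\{x:g_q(x)\le1\}$ and $\mathcal F^N=\mathcal P^N(\mathcal T)$. These sets increase with $N$, because $\mathcal T\subseteq\mathcal P(\mathcal T)$.

**Proposition 1.** *One has $\mathcal D=\bigcup_N\mathcal F^N$. The MPC scheme is persistently feasible and asymptotically stabilizing, with domain of attraction $\mathcal D$.*

**Proof.** Horizon $N$ is feasible in (2) exactly on $\mathcal F^N$. Taking the tail of a solution shows that the optimal horizon decreases at each step until the state enters $\mathcal T$. There, (3) gives invariance, admissibility and exponential stability.

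Conversely, an admissible convergent plan meets $\mathcal T$ along every infinite path. By König's lemma it does so within a common time $N$. Applying $\kappa$ from the first entry onward shows that its initial state lies in $\mathcal F^N$. $\square$

In particular, each state of $\mathcal D$ has a bounded admissible plan.

### 3.2 Switching Feasible Set

For the rest of this section, all $\mathbb Y_m$ are two-sided. After projecting the output onto the orthogonal complement of the recession subspace, $\mathbb Y_m$ is compact. This normalization is used whenever the constraints are two-sided.

Call a nonempty closed convex set a *cylinder* if its recession cone is a subspace, and call this subspace its *axis*.

**Lemma 2.** *(i) Linear images, nonempty linear preimages and nonempty intersections of cylinders are cylinders. Their axes are obtained by the same operations.*

*(ii) A bounded subset of a linear image of a cylinder is the image of a bounded subset of that cylinder.*

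*(iii) A decreasing sequence of cylinders has nonempty intersection.*

**Proof.** The rules for preimages and intersections are in Rockafellar (1970, Section 8). By the same section, the cylinders with axis $\mathcal L$ are the sums of $\mathcal L$ and a compact convex set. This gives the rule for images. It also gives (ii), by choosing the component in $\mathcal L$ with least norm. In (iii), the axes are eventually constant, and the sections orthogonal to them are nested compact sets. $\square$

Thus $\mathcal P$ and $\mathcal O$ preserve families of cylinders containing zero, and both send the axes $\mathcal L$ to $\mathcal O(\mathcal L)$. Applying (iii) to the sets of suitable inputs shows that both commute with decreasing intersections of such families. Consequently,

$$
\mathcal S=\bigcap_k\mathcal P^k(\mathbb R^n)\quad\text{is a family of cylinders with axes}\quad\mathcal V=\bigcap_k\mathcal O^k(\mathbb R^n). \tag{4}
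$$

The subspace $\mathcal V_q$ consists of the states with an output-nulling plan. These plans are the *switched zero dynamics*. They may contain free inputs.

For $\gamma>1$, let $\mathcal E_q(\gamma)$ be the set of states with an admissible plan of growth $\gamma^k$. Let $\mathcal Z_q(\gamma)$ be the subspace of states with an output-nulling plan of that growth.

**Lemma 3.** *The sets $\mathcal K_q=\operatorname{cl}\mathcal E_q(\gamma)$ are cylinders with axes $\mathcal Z_q(\gamma)$, and $\mathcal T\subseteq\mathcal K\subseteq\mathcal P(\mathcal K)$.*

**Proof.** The sets $\mathcal E_q=\mathcal E_q(\gamma)$ are convex and contain $\mathcal T_q$. Compactness gives $-\mathbb Y_q\subseteq c\mathbb Y_q$ for all $q$, so $-\mathcal E\subseteq c\mathcal E$. The recession cone $\mathcal L_q$ of $\mathcal K_q$ is therefore a subspace. Since $\mathcal E\subseteq\mathcal P(\mathcal K)$ and the latter sets are closed, $\mathcal K\subseteq\mathcal P(\mathcal K)$. Taking axes gives $\mathcal L\subseteq\mathcal O(\mathcal L)$.

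Clearly $\mathcal Z(\gamma)\subseteq\mathcal L$. For the converse, an output-nulling plan is built approximately and then corrected.

**Approximation:** Note that $\mathcal L_q\subseteq\operatorname{int}\mathcal K_q\subseteq\mathcal E_q$. Fix $\epsilon>0$. Choose admissible plans of growth $\gamma^k$ from the vectors of an orthonormal basis of $\mathcal L_q$ scaled by $1/\epsilon$. Their states lie in $\mathcal K$, hence within a fixed distance of $\mathcal L$. Linear combination gives a plan from each $x\in\mathcal L_q$ with

$$
\|x_\pi\|\le c_\epsilon\gamma^{|\pi|}\|x\|,\qquad\|y_\pi\|+\operatorname{dist}(x_\pi,\mathcal L_\pi)\le c\epsilon\|x\|, \tag{5}
$$

where $c$ is independent of $\epsilon$. Define the subspace

$$
\mathcal H_q=\{(z,v):z\in\mathcal L_q,\ C_qz+D_qv=0,\ A_qz+B_qv\in\mathcal L_{q'}\text{ for all }q\to q'\}.
$$

The distance of a vector from the kernel of a linear map is at most a constant times the norm of its image. By (5), there are thus pairs $(z_\pi,v_\pi)\in\mathcal H_\pi$ within $c\epsilon\|x\|$ of $(x_\pi,u_\pi)$. Since $\mathcal H_q$ projects onto $\mathcal L_q$, a correction of the same order makes the initial state equal to $x$.

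For $\pi$ ending at a node $q$, the residuals

$$
e_{\pi q'}=A_qz_\pi+B_qv_\pi-z_{\pi q'}
$$

belong to $\mathcal L_{q'}$ and have norm at most $c\epsilon\|x\|$. Fix $\epsilon$ so that $c\epsilon\le(\gamma-1)/2$.

**Correction:** For $\pi=(q_0,\dots,q_k)$ and $x\in\mathcal L_{q_0}$, define recursively in $k$

$$
\Psi_\pi(x)=(z_\pi,v_\pi)+\sum_{i=1}^k\Psi_{(q_i,\dots,q_k)}\big(e_{(q_0,\dots,q_i)}\big).
$$

Every term lies in $\mathcal H_\pi$. The state component of the last summand is $e_\pi$, so it compensates the newest residual. By induction, $\Psi(x)$ is an output-nulling plan from $x$.

Let $\psi_k$ be the least constant such that all these plans have states bounded by $\psi_k\gamma^{|\pi|}\|x\|$ for $|\pi|\le k$. Then

$$
\psi_k\le c'_\epsilon+\frac{\gamma-1}{2}\,\psi_{k-1}\sum_{i\ge1}\gamma^{-i}=c'_\epsilon+\frac{\psi_{k-1}}2.
$$

Hence $\psi_k$ is bounded, and $\mathcal L\subseteq\mathcal Z(\gamma)$. $\square$

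The finitely many subspaces $\mathcal Z_q(\gamma)$ decrease as $\gamma\downarrow1$. There is therefore $\gamma_0>1$ such that they are constant on $(1,\gamma_0]$. Put

$$
\mathcal N_q=\mathcal Z_q(\gamma_0)=\bigcap_{\gamma>1}\mathcal Z_q(\gamma),\qquad\Xi_q=\operatorname{cl}\mathcal E_q(\gamma_0). \tag{6}
$$

The cylinder $\Xi_q$, with axis $\mathcal N_q$, serves here as the switching feasible set.

### 3.3 Structure of the Zero Dynamics

For autonomous switched systems, subexponential growth leads to a triangular form whose diagonal blocks have nonincreasing norms (Barabanov, 1988; Protasov and Jungers, 2014). Extremal norms for controlled systems were studied by Hu et al. (2017). The next lemma gives such a triangular structure for zero dynamics with inputs.

Put $\mathcal N^0=\{0\}$. Recursively, for $x\in\mathcal N_q$, define

$$
p^j_q(x)=\inf\ \sup_\pi\operatorname{dist}(x_\pi,\mathcal N^{j-1}_\pi),\qquad\mathcal N^j_q=\{x\in\mathcal N_q:p^j_q(x)<\infty\}.
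$$

The infimum is over output-nulling plans from $(q,x)$ that stay in $\mathcal N$.

**Lemma 4.** *Each $p^j_q$ is a seminorm on the subspace $\mathcal N^j_q$, with kernel $\mathcal N^{j-1}_q$. The closed unit balls satisfy $\mathcal B^j\subseteq\mathcal O(\mathcal B^j)$. Moreover, $\mathcal N^j\ne\mathcal N^{j-1}$ unless $\mathcal N^{j-1}=\mathcal N$.*

**Proof.** The seminorm properties follow by combining plans. Taking tails gives $\mathcal N^j\subseteq\mathcal O(\mathcal N^j)$ for every $j$. Thus $p^j$ vanishes on $\mathcal N^{j-1}$, and it dominates the distance to $\mathcal N^{j-1}$. Tails also show that the open unit balls lie in $\mathcal O(\mathcal B^j)$. These sets are closed by Lemma 2, which gives the second claim.

Suppose $\mathcal N^{j-1}\ne\mathcal N$, and write $\Delta_q(x)=\operatorname{dist}(x,\mathcal N^{j-1}_q)$. For $\gamma\in(1,\gamma_0]$, define over the same plans

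$$
h_q(x)=\inf\ \sup_\pi\gamma^{-|\pi|}\Delta_\pi(x_\pi).
$$

Output-nulling plans of growth $\gamma^k$ stay in $\mathcal Z(\gamma)=\mathcal N$. Hence $h_q$ is a finite seminorm on $\mathcal N_q$, with kernel $\mathcal N^{j-1}_q$.

Let $\mu\ge1$ be the largest constant with $h_q\ge\mu\Delta_q$ at all nodes. Equality holds at some node for a unit vector $\xi_\gamma$ orthogonal to $\mathcal N^{j-1}$. Whenever $h_q(x)<s$, some input gives zero output and a next state in $\mathcal N_{q'}$ with $h_{q'}<\gamma s$, for all $q\to q'$. Iterating from $h(\xi_\gamma)<2\mu$ produces an output-nulling plan in $\mathcal N$ with

$$
\Delta_\pi(x_\pi)<2\gamma^{|\pi|}.
$$

Define decreasing cylinders by

$$
\mathcal W^0_q=\{x\in\mathcal N_q:\Delta_q(x)\le3\},\qquad\mathcal W^{k+1}=\mathcal W^0\cap\mathcal O(\mathcal W^k).
$$

Then $\xi_\gamma\in\mathcal W^k$ whenever $\gamma^k\le3/2$. Let $\gamma\downarrow1$ along a sequence for which the node is constant and $\xi_\gamma\to\xi$. The limit lies in $\mathcal W^\infty=\bigcap_k\mathcal W^k$, and $\mathcal W^\infty\subseteq\mathcal O(\mathcal W^\infty)$. Hence $\xi\in\mathcal N^j$, while $\Delta(\xi)=1$. $\square$

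By dimension, there is a least $d\ge1$ with $\mathcal N^d=\mathcal N$. Call $d$ the *depth*.

**Proposition 2.** *If the constraints bound the input, in the sense that each normalized $D_m$ has full column rank, then $d\le n$ for all dwell times.*

The proof is given in the Appendix.

## 4 Stability

The state is split into a large part $z$, which is kept feasible, and a small part $w$, which is stabilized. At each step a small vector passes from $z$ to $w$. Related splittings are used in anti-windup design (Teel and Kapoor, 1997), and blockwise saturation goes back to Teel (1992).

Given $\theta\in[0,1)$, choose $\delta_0>0$ such that $\|r\|\le\delta_0$ implies $g_q(r)\le(1-\lambda)(1-\theta)$ for all $q$.

**Algorithm 1** (State splitting). Start from $z=x$ and $w=0$. At the current node $q$:

1. Choose $r$ and $v$ with $\|r\|\le\delta_0$ and $C_q(z-r)+D_qv\in\theta\mathbb Y_q$.
2. Apply $u=v+\kappa_q(w+r)$.
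3. Set $z^+=A_q(z-r)+B_qv$ and $w^+=A_q(w+r)+B_q\kappa_q(w+r)$.

**Lemma 5.** *Under Assumption 1, Algorithm 1 satisfies the constraints as long as Step 1 is solvable. Whenever $r=z$, the plant state lies in $\mathcal T_q$.*

**Proof.** By linearity, the plant state is $z+w$. If $g_q(w)\le\lambda(1-\theta)$, then $g_q(w+r)\le1-\theta$, and (3) restores the first bound at the next step. Both bounds therefore hold throughout. The output lies in $\theta\mathbb Y_q+(1-\theta)\mathbb Y_q=\mathbb Y_q$. If $r=z$, the plant state equals $w+r\in\mathcal T_q$. $\square$

**Theorem 1.** *Let Assumption 1 hold, with one-sided or two-sided constraints. If $\sum_k1/\varphi(k)=\infty$, then $\varphi$ is removable. In particular, linear growth is removable.*

**Proof.** Take an admissible plan from $(q,x)$ with $\|x_\pi\|\le c\varphi(|\pi|)$. Put $s_0=\theta$ and $s_{k+1}=(s_k-\delta_0/(c\varphi(k)))_+$. Run Algorithm 1 from $\theta x$ with

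$$
z=s_kx_\pi,\qquad r=(s_k-s_{k+1})x_\pi,\qquad v=s_{k+1}u_\pi,\qquad k=|\pi|.
$$

These choices satisfy Steps 1 and 3. The series diverges, so $s_{k+1}=0$ for some $k$, and then $r=z$. Lemma 5 and Proposition 1 give $\theta x\in\mathcal D_q$. $\square$

For two-sided constraints, much faster growth can be removed.

**Theorem 2.** *Let Assumption 1 hold and let all $\mathbb Y_m$ be two-sided. Then the growth $\gamma_0^k$ is removable, and*

$$
\operatorname{int}\Xi_q\subseteq\mathcal D_q\subseteq\Xi_q. \tag{7}
$$

*In particular, $\operatorname{cl}\mathcal D_q$ is the sum of $\mathcal N_q$ and a compact convex set. For each $\theta\in(0,1)$ there is $c_\theta$ such that every $x\in\theta\Xi_q$ is feasible in (2) with a horizon*

$$
N\le c_\theta(1+\|x\|)^{2^{d-1}}. \tag{8}
$$

**Proof. Decomposition:** Add a top level to the chain $\mathcal N^0\subseteq\dots\subseteq\mathcal N^d$ by setting, in this proof, $\mathcal N^{d+1}_q=\mathbb R^n$ and $\mathcal B^{d+1}_q=\Xi_q$. Let $p^{d+1}_q$ be the gauge of $\Xi_q$. By Lemma 3 it is finite and sublinear, and it vanishes exactly on $\mathcal N^d_q$.

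At node $q$, write $z=\sum_{j=1}^{d+1}z^j$ with $z^j\in\mathcal N^j_q\cap(\mathcal N^{j-1}_q)^\perp$. Put $a_j(z)=p^j_q(z^j)$. Then $a_j(z)$ and $\|z^j\|$ agree up to constant factors.

Lemmas 3 and 4 give, after scaling, an input for $z^j$ whose next state lies in $a_j(z)\mathcal B^j_{q'}$ for all $q\to q'$. Its output is zero if $j\le d$, and lies in $a_{d+1}(z)\mathbb Y_q$ if $j=d+1$. By Lemma 2(ii), the input and the next state can be bounded by $c\,a_j(z)$.

This next state has no component above level $j$. It contributes at most $a_j(z)$ at level $j$, and at most $c\,a_j(z)$ at each lower level. Adding the inputs gives $v_q(z)$ with output in $a_{d+1}(z)\mathbb Y_q$ and, at every successor node,

$$
a_j\big(A_qz+B_qv_q(z)\big)\le a_j(z)+L\sum_{i>j}a_i(z), \tag{9}
$$

for a constant $L$.

**Feasibility:** Run Algorithm 1 from $x\in\theta\Xi_q$ with

$$
r=\sum_{j:\,z^j\ne0}\min\{1,\delta/a_j(z)\}\,z^j,\qquad v=v_q(z-r).
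$$

Since $\|r\|\le c\delta$, a small fixed $\delta>0$ ensures $\|r\|\le\delta_0$. Also $a_j(z-r)=(a_j(z)-\delta)_+$. By (9), $a_{d+1}$ never exceeds its initial value, which is at most $\theta$. Hence Step 1 is always satisfied.

**Convergence:** Fix an infinite path and put $b_j(k)=a_j(z_k)/\delta$. By (9),

$$
b_j(k+1)\le b_j(k)-\min\{b_j(k),1\}+L\sum_{i>j}b_i(k).
$$

Define $I_j=1+b_j(0)+L\sum_{i>j}\sum_{k\ge0}b_i(k)$. Summation gives

$$
b_j(k)+\sum_{l<k}\min\{b_j(l),1\}\le I_j. \tag{10}
$$

If $I_j$ is finite, then $b_j(k)\le I_j\min\{b_j(k),1\}$, and so $\sum_kb_j(k)\le I_j^2$. It follows that

$$
I_{d+1}\le1+1/\delta,\qquad I_j\le c(1+\|x\|)+L\sum_{i>j}I_i^2.
$$

Downward induction yields $I_j\le c(1+\|x\|)^{2^{d-j}}$ for $1\le j\le d$, with $c$ independent of $x$ and of the path.

By (10), there are at most $\sum_jI_j$ instants at which some $b_j$ exceeds one. At every other instant $r=z$, so the plant state is in $\mathcal T$. Applying $\kappa$ from the first such instant onward proves (8).

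Thus $\theta\Xi\subseteq\mathcal D$ for every $\theta\in[0,1)$. This proves removability and the first inclusion in (7). The second holds because states in $\mathcal D$ have bounded admissible plans. $\square$

**Theorem 3.** *Let all $\mathbb Y_m$ be two-sided. For any dwell times, the following are equivalent.*

*(a) $0\in\operatorname{int}\mathcal S_q\subseteq\mathcal D_q$ at every node $q$.*

*(b) Assumption 1 holds and $\mathcal V=\mathcal N$. That is, at every node, each state with an output-nulling plan has one of growth $\gamma^k$ for every $\gamma>1$.*

*In this case $\Xi=\mathcal S$, and the MPC scheme stabilizes every interior point of the maximal feasible set.*

**Proof.** Suppose (a). Assumption 1 follows by scaling. Since $\mathcal S_q$ is closed and convex with nonempty interior, (7) gives $\mathcal S\subseteq\Xi\subseteq\mathcal S$. Comparing axes by (4) and (6) gives $\mathcal V=\mathcal N$.

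Suppose (b). By (4), $\mathcal S_q=\mathcal S_q^\perp+\mathcal N_q$, where $\mathcal S_q^\perp=\mathcal S_q\cap\mathcal N_q^\perp$ is compact. By Lemma 2(ii), each point of $\mathcal S_q^\perp$ has an admissible input whose next state is uniformly bounded and lies in all successor sets $\mathcal S_{q'}$.

Given $x\in\mathcal S_q$, apply such an input to its component in $\mathcal S^\perp$. Split the next state in the same way and repeat. To each component $\xi\in\mathcal N$ that is split off, attach an output-nulling plan bounded by $c\gamma_0^k\|\xi\|$. A common $c$ exists by combining plans from bases.

The sum of all these motions is an admissible plan from $x$. The components $\xi$ are bounded, so its state at time $k$ is $O(\sum_{i\le k}\gamma_0^i)=O(\gamma_0^k)$. Hence $\mathcal S=\Xi$, and Theorem 2 gives (a). $\square$

**Remark 1.** For compact state constraints, as in Zhao et al. (2026), $\mathcal V=\{0\}$ and (b) reduces to Assumption 1. If only the input is bounded, the zero dynamics are the free motions, in agreement with the criterion of Sontag (1984) for one mode. In general, $\mathcal V=\mathcal N$ is the switched counterpart of the "at most weakly non-minimum-phase" condition of Saberi et al. (2002).

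**Remark 2.** Problem (2) uses neither $\Xi$ nor $\mathcal N$, but its scenario tree can grow exponentially with $N$. No general decision procedure for (b) is claimed. The condition includes the question whether a joint spectral radius is at most one, which is undecidable (Blondel and Tsitsiklis, 2000).

## 5 Switched MPC with One-Sided Constraints

The next theorem shows that Theorem 2 fails for every one-sided set, and that the exponent one in Theorem 1 is optimal for every such set.

**Theorem 4.** *Let $\mathbb Y$ be any one-sided closed convex set with $0\in\operatorname{int}\mathbb Y$, and let $\varepsilon>0$. There is a system (1) with two modes, six states, two inputs and $\mathbb Y_1=\mathbb Y_2=\mathbb Y$ such that, for all dwell times:*

*(i) Assumption 1 holds;*

*(ii) at the node $q=(1,\tau_1-1)$, every point of some ray from the origin has an admissible plan of growth $(1+k)^{1+\varepsilon}$;*

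*(iii) all sufficiently distant points of this ray lie outside $\mathcal D_q$.*

*Thus the growth $(1+k)^{1+\varepsilon}$ is not removable.*

**Proof. Construction:** Fix an integer $\nu\ge4/\varepsilon$. Choose $\rho\in(0,1)$ such that

$$
\vartheta=\frac{(\nu+3)(1-\rho^{\nu+1})}{(\nu+2)(1-\rho^{\nu+2})}<1.
$$

This is possible because the limit as $\rho\uparrow1$ is $(\nu+1)(\nu+3)/(\nu+2)^2<1$.

The state is $(a,b,\zeta)\in\mathbb R\times\mathbb R\times\mathbb R^4$, and the input is $u=(u_a,u_b)$. The modes are

$$
\begin{aligned}
&1:\quad(a,b)^+=(a,b)+u,&&\zeta^+=\big((\nu+3)u_b,\,-(\nu+2)u_a,\,-b,\,a\big),\\
&2:\quad(a,b)^+=0,&&\zeta^+=\operatorname{diag}(\rho,\rho^2,\rho^{\nu+1},\rho^{\nu+2})\,\zeta.
\end{aligned}
$$

Take a recession direction $f$ of $\mathbb Y$ whose negative is not a recession direction. Scale it so that $\{t:tf\in\mathbb Y\}=[-1,\infty)$. With $y=(\zeta_1+\dots+\zeta_4)f$, the constraint in both modes is

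$$
\zeta_1+\zeta_2+\zeta_3+\zeta_4\ge-1. \tag{11}
$$

Under $u=-(a,b)$, the pair $(a,b)$ vanishes after one step. Thereafter $\zeta$ is either erased or contracted at each step. This proves (i).

Put $\ell_r(a,b)=(\nu+3)b-(\nu+2)ra$. After one step in mode 1 and $j\ge0$ steps in mode 2, the left side of (11) equals

$$
r\big[\ell_r(u)-r^\nu(b-ra)\big],\qquad r=\rho^j. \tag{12}
$$

**Feasibility:** Start from $(R,R,0)$ with $R>0$. Until the first switch, apply

$$
u_a=\frac{as^\nu}{\nu+2},\qquad u_b=\frac{bs^\nu}{\nu+3},\qquad s=\frac ba,
$$

and afterwards apply zero. The bracket in (12) is then $a(s-r)(s^\nu-r^\nu)\ge0$. A later return to mode 1 erases the state, so the plan is admissible.

Before the first switch, $s_0=1$ and

$$
s_{k+1}=s_k\,\frac{1+s_k^\nu/(\nu+3)}{1+s_k^\nu/(\nu+2)}.
$$

Thus $s_k\downarrow0$, and $s_{k+1}^{-\nu}-s_k^{-\nu}\to\nu/((\nu+2)(\nu+3))$. Consequently,

$$
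\frac{a_{k+1}}{a_k}=1+\frac{1+3/\nu+o(1)}{k},
$$

which gives $a_k=O(k^{1+4/\nu})$. The other coordinates are $O(a_k)$, and the norm does not increase after the first switch. This proves (ii).

**Nonconvergence:** Consider any admissible plan, along the path that stays in mode 1. A permanent switch to mode 2 is possible after every step. By (11) and (12), each input satisfies

$$
\ell_r(u)\ge r^\nu(b-ra)-1/r\qquad\text{for all }r\in G=\{1,\rho,\rho^2,\dots\}. \tag{13}
$$

Define $\Gamma(a,b)=\sup_{r\in G}r^{\nu+1}\ell_r(a,b)$. If $\Gamma(a,b)>0$, the supremum is attained at some $r$. Comparing the values at $r$ and $\rho r$ gives $ra\le\vartheta b$. The identity

$$
\big(1+(\nu+2)(1-\vartheta)\big)(b-ra)=(1-\vartheta)\ell_r(a,b)+(\vartheta b-ra)
$$

then yields $b-ra\ge\eta\,\ell_r(a,b)$, where $\eta>0$ depends only on $\nu$ and $\vartheta$. By (13),

$$
\ell_r(u)\ge\frac{\eta\,\Gamma(a,b)-1}{r}.
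$$

Hence $\Gamma$ cannot decrease once $\Gamma\ge1/\eta$. Initially $\Gamma(R,R)\ge\ell_1(R,R)=R$, while always $\Gamma(a,b)\le c\|(a,b)\|$. No admissible plan converges when $R\ge1/\eta$, which proves (iii). $\square$

**Remark 3.** The failure can also be made to occur at the start of a dwell period. Add the linear constraints $u_b\ge-1$ and $u_a\le a+1$, which the plan above satisfies. Starting from node $(1,0)$, after $\tau_1-1$ steps one has $a\le2^{\tau_1}(R+1)$ and $b\ge R-\tau_1$. Fix $r\in G$ with $(\nu+2)2^{\tau_1}r\le1$. Then

$$
\ell_r(a,b)\ge(\nu+3)(R-\tau_1)-(R+1),
$$

so $\Gamma\ge1/\eta$ for large $R$. No fixed enlargement of the first dwell time removes the obstruction.

## 6 Examples

Both examples have two-sided constraints and are solved analytically.

• *The worst-case prediction horizon:* Let $n\ge2$ and $M=n$, and let $\mathbf e_j$ be the standard basis vectors. Take

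$$
A_j=I+\mathbf e_{j+1}\mathbf e_j^\top\ \ (j<n),\qquad A_n=I,\qquad B_j=I,\qquad y=u\in[-1,1]^n. \tag{14}
$$

Assumption 1 holds because $B_j=I$. Products of $k$ of these unit triangular matrices have norm $O(k^{n-1})$. Hence $\mathcal N=\Xi=\mathbb R^n$, and (8) holds on the whole space with $d\le n$.

**Proposition 3.** *For (14) and any dwell times, there are arbitrarily large states $x$ at node $(1,0)$ for which (2) requires*

$$
N\ge4\,(\|x\|/8)^{2^{n-1}}.
$$

*The bound remains valid if the switching signal is known in advance.*

**Proof.** For a large integer $s$, put $R_j=8s^{2^{j-1}}$ and $x=R_1\mathbf e_1$. Activate modes $1,\dots,n$ in order, with mode $j$ lasting $R_j/2$ steps. This respects the dwell times, and phase $j$ ends by time $R_j$.

Suppose coordinate $j$ is at least $R_j$ at the start of phase $j$. It then stays at least $R_j/2$ throughout that phase, whatever the input. For $j<n$, it adds at least $R_j^2/4$ to coordinate $j+1$. Up to the end of the phase, the only other changes to that coordinate come from the input and total at most $R_j$. Coordinate $j+1$ thus reaches at least

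$$
R_j^2/4-R_j\ge R_j^2/8=R_{j+1}.
$$

By induction, the state has norm at least $4s$ in all $n$ phases. For large $s$ it therefore stays outside the bounded terminal sets. The last phase alone lasts $R_n/2$ steps, which is the stated bound. $\square$

• *An unstable zero created by switching:* Let mode 1 be $(x_1,x_2)^+=(x_2,u)$, without constraints. Let mode 2 be $x^+=0$, with $|x_2-2x_1|\le1$. Each mode alone can bring all its feasible states to zero in two steps.

At the node $q=(1,\tau_1-1)$, however, a possible switch forces $|u-2x_2|\le1$. Therefore

$$
\mathcal S_q=\mathcal V_q=\mathbb R^2,\qquad\mathcal N_q=\{x:x_2=0\},\qquad\mathcal D_q=\{x:|x_2|<1\}
$$

for all dwell times. Condition (b) of Theorem 3 thus cannot be checked mode by mode.

## 7 Conclusion

This paper identifies when persistent feasibility can be turned into convergence for switched linear systems with measured modes and stabilizing dwell times. For two-sided convex constraints, subexponential growth is removable, and the switched zero dynamics decide whether any interior feasible state must be given up. When these constraints also bound the input, the worst-case horizon exponent is $2^{n-1}$. For every one-sided constraint set, linear growth is removable but no higher power is removable in general. Additive disturbances and unmeasured modes are not covered.

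## Appendix: Proof of Proposition 2

Since $D_m$ has full column rank, an output-nulling input is unique and linear in the state. Output-nulling trajectories thus follow $x^+=\hat A_mx$ for fixed matrices $\hat A_m$, and they preserve each family $\mathcal N^j$. The definition of $\mathcal N^j$ also gives the following fact.

(∗) *For $j\ge1$, a state in $\mathcal N_q$ belongs to $\mathcal N^j_q$ if all its output-nulling trajectories enter $\mathcal N^j$ within a common time.*

Write $\bar m=(m,\tau_m-1)$. Every switching signal allowed from $(m,0)$ is allowed from $\bar m$, so $\mathcal N_{\bar m}\subseteq\mathcal N_{(m,0)}$. The subspace $\mathcal N^j_{\bar m}$ is invariant under $\hat A_m$. Hence (∗) gives

$$
\mathcal N^j_{\bar m}\subseteq\mathcal N^j_{(m,0)}. \tag{15}
$$

Put $\mathcal U^j=\bigcap_m\mathcal N^j_{(m,0)}$ and $T=2\max_m\tau_m$.

*Claim.* If $\mathcal U^{j+1}=\mathcal U^j$ for some $j\ge0$, then every output-nulling trajectory in $\mathcal N^{j+1}$ enters $\mathcal N^j$ within $T$ steps.

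Indeed, a trajectory starting in mode $m$ takes a step from $\bar m$ within $\tau_m$ steps. The state after any such step lies in $\mathcal N^{j+1}_{q'}$ for every successor $q'$ of $\bar m$. By (15) it lies in $\mathcal U^{j+1}=\mathcal U^j$. In particular, the trajectory is in $\mathcal N^j$ at its first switch.

Let $x'$ be the state after the first step from $\bar m$. If mode $m$ remains active for a further $\tau_m-1$ steps, then $x'\in\mathcal N^j_{(m,0)}$ gives $\hat A_m^{\tau_m-1}x'\in\mathcal N^j_{\bar m}$. This proves the claim.

For $1\le j<d$, the claim, (∗) and Lemma 4 exclude $\mathcal U^{j+1}=\mathcal U^j$. Therefore

$$
\mathcal U^1\subsetneq\dots\subsetneq\mathcal U^d\subseteq\mathbb R^n.
$$

If $\mathcal U^1\ne\{0\}$, this gives $d\le n$.

If $\mathcal U^1=\{0\}$, the claim shows that trajectories in $\mathcal N^1$ vanish within $T$ steps. At each instant, a trajectory in $\mathcal N^2$ is the sum of a uniformly bounded vector and a vector in $\mathcal N^1$. Its state $T$ steps later is therefore uniformly bounded. Thus $\mathcal N^2=\mathcal N^1$, and Lemma 4 gives $d=1$. $\square$
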